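# A SQUARE-ROOT LAW FOR STRONG CONVERGENCE OF A RELAXED PROJECTION METHOD FOR SPLIT EQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** In the relaxed projection method of Wang, Ma, Shi and Chen for the split equality problem (SEP), the second projection is onto a half-space widened by a slack parameter $\gamma_k$. They keep $\gamma_k<1/2$ and add a Halpern anchor to obtain strong convergence. We ask whether a growing slack can replace the anchor, and how fast it must grow. We consider a consistent SEP in real Hilbert spaces with operator $G=[A,-B]$, an exact first projection, and constant parameters $\nu\in(0,1)$ and $\lambda\in(0,1/L)$, where $L=\|G\|^2$. The feasible iterates converge weakly if $\liminf\gamma_k>1$, and strongly if $\sum\gamma_k^{-2}<\infty$. For $\gamma_k=c\sqrt k$, they converge strongly from every starting point, on every such problem for which $G$ has closed range, if and only if $c\ge\sqrt{\nu\lambda L/2}$. Below this threshold, one fixed problem with a single scalar equation has orbits that converge only weakly.

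**Keywords** Split equality problem, relaxed projection method, strong convergence, sharp threshold.

**MSC(2010)** 47J25, 65K15, 90C25.

## 1. Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces, let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty closed convex sets, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded and linear. Moudafi's *split equality problem* (SEP) [17] asks for
$$x\in C,\quad y\in Q\quad\text{with}\quad Ax=By .$$
The case $B=I$ is the split feasibility problem of Censor and Elfving [8]. Put $H=H_1\times H_2$, $S=C\times Q$, $G=[A,-B]$ and $L=\|G\|^2$. We assume throughout that $L>0$ and that the solution set $\Gamma=S\cap\ker G$ is nonempty.

In 2026, Wang, Ma, Shi and Chen [18] introduced for the SEP the mappings
$$Tw=P_S(w-\lambda G^*Gw),\qquad R_\gamma w=P_{H_w^\gamma}(w-\nu\lambda G^*GTw),$$
where
$$H_w^\gamma=\{v\in H:\langle w-\lambda G^*Gw-Tw,\;v-Tw\rangle\le\gamma\|w-Tw\|^2\}.$$
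See also Anh [1] for relaxed projection methods for variational inequalities. We call $\gamma$ the *slack* and set $H_w^\infty=H$. The value $\gamma=0$ gives the half-space of the subgradient extragradient method [9]. We study
$$u_k=Tw_k,\qquad w_{k+1}=R_{\gamma_k}w_k. \tag{1.1}$$

The algorithms of [18] also allow variable steps and outer approximations of $S$. Their weak convergence theorem requires $\gamma_k<1/2$, and their strong convergence theorem adds a Halpern anchor. The related inexact extragradient method of [11] also keeps its tolerance below $1/2$. In these analyses the slack is an error that Fejér monotonicity has to absorb.

Fejér monotone methods need not converge in norm. This was shown by Baillon [2] for subgradient flows, by Güler [12] for the proximal point method and by Hundal [14] for alternating projections. Simpler examples were recently given by Bauschke and Tung [4]. For the CQ method, norm convergence holds under additional regularity assumptions [7].

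At the other extreme, $\gamma_k\equiv\infty$, a linear change of variables turns (1.1) into a dual gradient method (Remark 3.1). Such methods are known to converge strongly [5, 10, 15]. The slack therefore connects two methods with different modes of convergence. Juditsky, Kwon and Moulines [16] studied another interpolation between primal and dual gradient methods, but in $\mathbb R^n$, where weak and strong convergence coincide. This suggests a question which, to our knowledge, has not been asked.

*Can a finite slack produce strong convergence without an anchor, and how much slack is needed?*

**Theorem 1.1.** *Let $\nu\in(0,1)$, $\lambda\in(0,1/L)$ and $\gamma_k\in[0,\infty]$, and let $\{u_k\}$ be generated by (1.1).*

*(i) If $\liminf\gamma_k>1$, then $\{u_k\}$ converges weakly to a point of $\Gamma$.*

*(ii) If $\sum_{k\ge k_0}\gamma_k^{-2}<\infty$ for some $k_0$, then the convergence is strong.*

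*(iii) If $G$ has closed range and $\gamma_k^2\ge\nu\lambda Lk/2$ for all large $k$, then the convergence is strong.*

*(iv) There is one consistent SEP with $H_3=\mathbb R$ such that, whenever all $\gamma_k$ are finite and $\limsup\gamma_k^2/k<\nu\lambda L/2$, some starting point gives weak but not strong convergence.*

Parts (i)–(iii) hold for every starting point and need no constraint qualification. For slacks $ck^\alpha$, the critical exponent over all problems is thus $1/2$. For operators with closed range, the critical constant is $\sqrt{\nu\lambda L/2}$, and the critical case itself converges strongly.

Section 2 collects the tools. Section 3 proves (i), Section 4 proves (ii) and (iii), and Section 5 constructs the example for (iv).

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence. The first two lemmas are standard.

**Lemma 2.1.** [3] *A point $u\in S$ equals $P_Sz$ if and only if $\langle z-u,v-u\rangle\le0$ for all $v\in S$. Moreover,*
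$$\|P_Sz-P_Sz'\|^2\le\langle P_Sz-P_Sz',z-z'\rangle,$$
*and both $P_S$ and $I-P_S$ are nonexpansive.*

**Lemma 2.2.** [3, Lemma 2.39] *Let $Z$ be a nonempty subset of a Hilbert space. If $\|v_k-p\|$ converges for each $p\in Z$ and all weak cluster points of $\{v_k\}$ lie in $Z$, then $\{v_k\}$ converges weakly to a point of $Z$.*

In place of the distance to a solution we use the Bregman function familiar from dual methods [5, 16]. For $p\in S$, $z\in H$ and $u=P_Sz$, let
$$\Phi_p(z)=\tfrac12\|u-p\|^2+\langle z-u,u-p\rangle\ \ge\ \tfrac12\|u-p\|^2. \tag{2.1}$$

**Lemma 2.3.** *If $u=P_Sz$ and $u'=P_Sz'$, then*
$$\tfrac12\|u'-u\|^2\le\Phi_p(z')-\Phi_p(z)-\langle u-p,z'-z\rangle\le\tfrac12\|z'-z\|^2 .$$

**Proof.** The middle term equals $\frac12\|u'-u\|^2+\langle z'-u',u'-u\rangle$, which gives the lower bound. Adding the nonnegative number $\langle z-u,u-u'\rangle$ turns it into $\langle z'-z,u'-u\rangle-\frac12\|u'-u\|^2$, which gives the upper bound. □

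Throughout, we put
$$K=\lambda G^*G,\quad \kappa=\lambda L\in(0,1),\quad D=I-K,\quad M=KD,\quad F(v)=\langle Mv,v\rangle .$$
The operators $K,D,M$ are self-adjoint and commute. They satisfy $(1-\kappa)I\le D\le I$, $(1-\kappa)K\le M\le K$ and $M\le\frac14I$.

**Lemma 2.4.** *If $u=P_Sz$, $\alpha\in[0,1]$ and $u'=P_S(z-\alpha Mu)$, then $F(u')\le F(u)$.*

**Proof.** We may take $\alpha>0$. Lemma 2.1 gives $\langle Mu,u'-u\rangle\le-\|u'-u\|^2/\alpha$. Hence $F(u')-F(u)\le(\frac14-\frac2\alpha)\|u'-u\|^2\le0$. □

The last lemma combines Baillon's example with standard properties of subgradient flows.

**Lemma 2.5.** [2, 6] *There are a lower semicontinuous convex function $\psi:\ell^2\to[0,\infty]$ with $Z=\psi^{-1}(0)\neq\emptyset$ and a locally Lipschitz curve $\omega:(0,\infty)\to\ell^2$ with the following properties.*

*(i) For every $s>0$, the set $\partial\psi(\omega(s))$ has an element $\zeta(s)$ of least norm, and $\omega'=-\zeta$ almost everywhere.*

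*(ii) $\|\zeta(s)\|$ decreases to $0$, $\psi(\omega(s))\to0$, and $\|\omega(s)-o\|$ is nonincreasing for each $o\in Z$.*

*(iii) $\omega(s)$ does not converge strongly as $s\to\infty$.*

By (ii), $\|\omega(s')-\omega(s'')\|\le2\operatorname{dist}(\omega(s),Z)$ for $s',s''\ge s$. So (iii) implies
$$\varrho:=\inf_{s>0}\operatorname{dist}(\omega(s),Z)>0. \tag{2.2}$$

## 3. The relaxed projection algorithm with large slack and its convergence

Fix $\nu\in(0,1)$ and $\lambda\in(0,1/L)$. Written out, (1.1) is the following algorithm.

---

**Algorithm 1** Relaxed projection algorithm with unrestricted slack.

**Step 0.** Take $w_0\in H$ and $\{\gamma_k\}\subseteq[0,\infty]$, and let $k=0$.

**Step 1.** Compute
$$z_k=Dw_k,\quad u_k=P_Sz_k,\quad n_k=z_k-u_k,\quad g_k=Ku_k,\quad d_k=w_k-u_k .$$

**Step 2.** Compute $w_{k+1}=w_k-\nu g_k-t_kn_k$. Here $t_k=0$ if $n_k=0$ or $\gamma_k=\infty$, and otherwise
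$$t_k=\frac{\max\{0,\ \langle n_k,d_k-\nu g_k\rangle-\gamma_k\|d_k\|^2\}}{\|n_k\|^2}.$$

**Step 3.** Increase $k$ by one and go to Step 1.

---

We will constantly use
$$n_k=Dd_k-g_k,\qquad\langle n_k,v-u_k\rangle\le0\quad(v\in S). \tag{3.1}$$
The first identity gives
$$w_k-w_{k+1}=(\nu-t_k)g_k+t_kDd_k=\nu Dd_k+(t_k-\nu)n_k \tag{3.2}$$
and, when $n_k\ne0$ and $\gamma_k<\infty$,
$$t_k=\max\Big\{0,\ \nu+\frac{\langle n_k,(I-\nu D)d_k\rangle-\gamma_k\|d_k\|^2}{\|n_k\|^2}\Big\}. \tag{3.3}$$

**Remark 3.1.** If $t_k=0$, then $z_{k+1}=z_k-\nu MP_Sz_k$. This is a dual gradient step for the constraints $u\in S$, $M^{1/2}u=0$. By Lemma 2.4, such a step satisfies $F(u_{k+1})\le F(u_k)$.

**Remark 3.2.** For $\gamma_k\ge1$ the output must be $u_k$ rather than $w_k$, and $S$ cannot simply be replaced by subgradient half-spaces. Take $A=B=I$ on $\mathbb R$, $C=Q=\{x:x^2-1\le0\}$ and $w_0=(2,2)$. Then $w_k\equiv w_0$ and $u_k\equiv(1,1)\in\Gamma$. With the subgradient half-spaces of [18] one gets $u_k\equiv(5/4,5/4)\notin\Gamma$.

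In Sections 3 and 4 we assume $\liminf\gamma_k>1$. We consider only indices $k\ge k_0$, where $\inf_{k\ge k_0}\gamma_k>1$. The steps at which the second projection acts form the set
$$J=\{k\ge k_0:t_k>0\}.$$
Fix $p\in\Gamma$ and write $\Phi_k=\Phi_p(z_k)$, $F_k=F(u_k)$ and $f_k=\langle Ku_k,u_k\rangle=\lambda\|Gu_k\|^2$. Then $(1-\kappa)f_k\le F_k\le f_k$ and $\|g_k\|^2\le\kappa f_k$.

**Lemma 3.1.** *Let $k\in J$ and $\varepsilon_k=1/(\sqrt{\gamma_k}-1)$. Then:*

*(i) $g_k\ne0$ and $\|d_k\|\le\varepsilon_k\|g_k\|$;*

*(ii) $t_k\le\nu+1/(4\gamma_k)\le5/4$ and $|\nu-t_k|\le1$;*

*(iii) $\gamma_k\|d_k\|^2=\langle n_k,w_{k+1}-u_k\rangle\le\langle n_k,d_{k+1}\rangle$;*

*(iv) if $\gamma_k\ge4$, then $\|d_k\|\le\|g_k\|$, $\|n_k\|\le2\|g_k\|$ and $\|u_{k+1}-u_k\|\le\|w_{k+1}-w_k\|\le3\|g_k\|$.*

**Proof.** Since $t_k>0$,
$$\gamma_k\|d_k\|^2<\langle Dd_k-g_k,d_k-\nu g_k\rangle\le(\|d_k\|+\|g_k\|)^2,$$
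which gives (i). Part (ii) follows from (3.3) and $\|n_k\|\|d_k\|-\gamma_k\|d_k\|^2\le\|n_k\|^2/(4\gamma_k)$. The equality in (iii) is the definition of $t_k$, and the inequality is (3.1) with $v=u_{k+1}$. Part (iv) follows from (i), (ii), (3.1) and (3.2). □

The following estimate replaces Fejér monotonicity.

**Lemma 3.2.** *We have $\Phi_{k+1}\le\Phi_k-\frac\nu{24}F_k$. Consequently $\{u_k\}$ is bounded, $\sum f_k<\infty$, $\sum\|g_k\|^2<\infty$, and every weak cluster point of $\{u_k\}$ lies in $\Gamma$.*

**Proof.** We drop the index $k$ where possible. We have $z_{k+1}-z=-\nu Mu-tDn$. Since $Kp=0$,
$$\langle u-p,Mu\rangle=F_k,\qquad\langle u-p,Dn\rangle=\langle u-p,n\rangle-\langle g,n\rangle\ge-\langle g,n\rangle .$$
Lemma 2.3 and $\|Mu\|^2\le F_k/4$ yield
$$\Phi_{k+1}-\Phi_k\le-\nu F_k+\tfrac{\nu^2}8F_k+t\Big(\langle g,n\rangle+\nu\langle Mu,Dn\rangle+\tfrac t2\|n\|^2\Big). \tag{3.4}$$
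This settles the case $t=0$.

Let $t>0$ and put $e=d-n=Kw$. Since $\gamma_k\ge1$,
$$t\|n\|^2+\nu\langle g,n\rangle\le\langle n,d\rangle-\|d\|^2=-\langle e,n\rangle-\|e\|^2 .$$
Also $g=e-Ke-Kn$. Adding $\langle g,n\rangle$ to both sides, we obtain
$$t\|n\|^2+(1+\nu)\langle g,n\rangle\le-\|e\|^2-\langle e,Kn\rangle-\langle Kn,n\rangle\le-\tfrac34\langle Kn,n\rangle .$$
As $1+\nu\le2$, it follows that $\langle g,n\rangle\le-\frac t2\|n\|^2-\frac38\langle Kn,n\rangle$. Moreover $MD^2\le K$, so
$$\nu\langle Mu,Dn\rangle\le\nu\sqrt{F_k\langle Kn,n\rangle}\le\tfrac38\langle Kn,n\rangle+\tfrac23\nu^2F_k .$$
The last term of (3.4) is therefore at most $\frac54\cdot\frac23\nu^2F_k$. Since $1-\frac18-\frac56=\frac1{24}$, the inequality follows. The remaining claims follow from (2.1), summation, and the weak closedness of $S$. □

Next we compare distant iterates. The use of indices with smallest residual in part (ii) goes back to Hanke, Neubauer and Scherzer [13]. Part (iii) is the known behaviour of the dual gradient method, included for completeness.

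**Lemma 3.3.** *(i) There is $c_1>0$ such that, whenever $j\le l$ and $F_l\le F_i$ for $j\le i\le l$,*
$$\|u_j-u_l\|^2\le c_1\Big(\Phi_j-\Phi_l+\sum_{i\in J,\ j\le i<l}\|d_i\|\Big).$$

*(ii) If $\sum_{k\in J}\|d_k\|<\infty$, then $\{u_k\}$ converges strongly to a point $u^*\in\Gamma$.*

*(iii) If $J$ contains no index $\ge j$, then $u^*=P_\Gamma w_j$.*

**Proof.** (i) By (3.2),
$$z_j-z_l=\sum_{i=j}^{l-1}\big[(\nu-t_i)Mu_i+t_iD^2d_i\big].$$
Also $|\langle Mu_i,u_l-p\rangle|\le\sqrt{F_iF_l}\le F_i$. Lemma 2.3 now gives
$$\tfrac12\|u_j-u_l\|^2\le\Phi_j-\Phi_l+\sum_{i=j}^{l-1}F_i+\|u_l-p\|\sum_{i=j}^{l-1}t_i\|d_i\|,$$
and Lemmas 3.1(ii) and 3.2 finish the proof.

(ii) If some $F_i=0$, then $g_i=0$, and by Lemma 3.1(i) the iteration is constant from $i$ on. Otherwise, since $F_i\to0$, there are arbitrarily large $l$ with $F_l=\min_{k_0\le i\le l}F_i$. Given $j,j'$, take such an $l\ge j,j'$ and apply (i) to $(j,l)$ and $(j',l)$. As $\{\Phi_k\}$ converges, $\{u_k\}$ is Cauchy.

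(iii) By Remark 3.1, $F_i$ is nonincreasing for $i\ge j$. For every $v\in\Gamma$,
$$\langle z_j-u_l,v-u_l\rangle\le\langle z_j-z_l,v-u_l\rangle\le\nu\sum_{i=j}^{l-1}\sqrt{F_iF_l}.$$
The right side tends to $0$ by dominated convergence, so $u^*=P_\Gamma z_j$. Finally, $w_j-z_j$ is orthogonal to $\ker G\supseteq\Gamma$, so $P_\Gamma z_j=P_\Gamma w_j$. □

**Theorem 3.1.** *If $\liminf\gamma_k>1$, then $\{u_k\}$ converges weakly to a point of $\Gamma$.*

**Proof.** If $J$ is finite, Lemma 3.3(ii) applies. Let $J$ be infinite. By Lemma 3.1(i) and (3.1), $n_k\to0$ along $J$. By (2.1) and Lemma 3.2, $\|u_k-p\|$ then converges along $J$ for every $p\in\Gamma$. Lemma 2.2 shows that $u_k\rightharpoonup u^*\in\Gamma$ along $J$.

For $j\notin J$, let $l$ be the next element of $J$. Remark 3.1 and Lemma 3.3(i) give $\|u_j-u_l\|^2\le c_1(\Phi_j-\Phi_l)$, which tends to $0$ as $j\to\infty$. Hence the whole sequence converges weakly to $u^*$. □

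## 4. Strong convergence without an anchor

In this section $\gamma_k\to\infty$. The key fact is that once the second projection stops acting, it can act again only after a large decrease of $\Phi_k$.

**Lemma 4.1.** *There is $c_2>0$ such that, if $m$ is large and $m<l$ are consecutive elements of $J$ with $l\ge m+2$, then*
$$\Phi_{m+1}-\Phi_l\ge c_2\gamma_m\|g_m\|^2 .$$

**Proof.** Write $g=g_m$ and $\varepsilon=\varepsilon_m$, and let $m$ be so large that $\varepsilon\le1/24$. Put $\alpha=\max\{\nu-t_m,0\}$ and $u'=P_S(z_m-\alpha Mu_m)$. Note that $\|Mu_m\|\le\|g\|$. By (3.2) and Lemma 3.1,
$$\|u_{m+1}-u'\|\le\frac{\|g\|}{4\gamma_m}+\frac54\varepsilon\|g\|\le2\varepsilon\|g\| .$$
Further, $\|Mu'\|\le\frac54\|g\|$, and $F(u')\le F_m$ by Lemma 2.4. Expanding $F$ at $u'$ gives $F_{m+1}\le F_m+(5\varepsilon+\varepsilon^2)\|g\|^2$. By Remark 3.1,
$$F_j\le F_m+\tfrac14\|g\|^2\qquad(m\le j\le l). \tag{4.1}$$

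We claim that $\varepsilon\|u_j-u_m\|>\|g\|/8$ for some $j\in(m,l]$. Suppose not. For any $j\in(m,l]$ put $v=u_j-u_m$, so that $Kv=g_j-g$. By (3.1),
$$\langle g,v\rangle\ge\langle Dd_m,v\rangle\ge-\tfrac18\|g\|^2 .$$
On the other hand,
$$F_j-F_m=2\langle g,v\rangle-2\langle g,Kv\rangle+\langle Mv,v\rangle,\qquad\langle Mv,v\rangle\ge(1-\kappa)\|Kv\|^2 .$$
Together with (4.1), this gives
$$(1-\kappa)\|Kv\|^2\le2\langle g,Kv\rangle+\tfrac12\|g\|^2 .$$
Hence $\langle g,Kv\rangle\ge-\frac14\|g\|^2$ and $\|Kv\|\le3\|g\|/(1-\kappa)$. Thus $\langle g,g_j\rangle\ge\frac34\|g\|^2$ and $\|g_j\|\le4\|g\|/(1-\kappa)$. For large $m$ it follows that
$$-\langle n_m,g_j\rangle\ge\langle g,g_j\rangle-\varepsilon\|g\|\|g_j\|\ge\tfrac12\|g\|^2 .$$
Now $w_l=w_{m+1}-\nu\sum_{j=m+1}^{l-1}g_j$, and this sum is nonempty. By (3.1) and Lemma 3.1(iii),
$$\langle n_m,d_l\rangle\ge\langle n_m,w_l-u_m\rangle\ge\tfrac\nu2\|g\|^2 .$$
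But $l\in J$, so $\langle n_m,d_l\rangle\le2\|g\|\varepsilon_l\|g_l\|\le8\varepsilon_l\|g\|^2/(1-\kappa)$. Since $g\ne0$, this is impossible for large $m$, and the claim is proved.

For the index $j$ of the claim and large $m$, Lemma 3.1(iv) gives
$$\|u_j-u_{m+1}\|\ge\Big(\frac1{8\varepsilon}-3\Big)\|g\|\ge\frac{\sqrt{\gamma_m}}{16}\|g\| .$$
By Remark 3.1 and Lemma 3.3(i), $\|u_j-u_{m+1}\|^2\le c_1(\Phi_{m+1}-\Phi_l)$. □

**Theorem 4.1.** *If $\sum_{k\ge k_0}\gamma_k^{-2}<\infty$, then $\{u_k\}$ converges strongly to a point of $\Gamma$.*

**Proof.** By Lemma 3.3(ii), it suffices to show that $\sum_{k\in J}\|d_k\|<\infty$. We may assume that $J$ is infinite and $\gamma_k\ge4$. For $k\in J$, Lemma 3.1 gives $\|d_k\|^2\le2\|g_k\|\|d_{k+1}\|/\gamma_k$. Hence
$$2\|d_k\|\le\|d_{k+1}\|+2\|g_k\|/\gamma_k .$$
If $i,i+1,\dots,m$ all lie in $J$, summing over $i\le k<m$ yields
$$\sum_{k=i}^m\|d_k\|\le2\|d_m\|+2\sum_{k=i}^{m-1}\frac{\|g_k\|}{\gamma_k}. \tag{4.2}$$
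The series $\sum\|g_k\|/\gamma_k$ converges by the Cauchy–Schwarz inequality. If $J$ contains all large integers, we let $m\to\infty$ in (4.2) and are done.

Otherwise $J$ splits into infinitely many finite maximal blocks of consecutive integers. Let $E$ be the set of their last elements. Lemma 4.1 gives $\sum_{m\in E}\gamma_m\|g_m\|^2<\infty$, and Lemma 3.1(i) gives $\gamma_m\|d_m\|^2\le4\|g_m\|^2$. Therefore
$$\sum_{m\in E}\|d_m\|\le\Big(\sum_{m\in E}\gamma_m^2\|d_m\|^2\Big)^{1/2}\Big(\sum_{m\in E}\gamma_m^{-2}\Big)^{1/2}<\infty .$$
Summing (4.2) over the blocks completes the proof. □

For $\gamma_k=c\sqrt k$ the series in Theorem 4.1 diverges, and a different argument is needed. We show that if the second projection acted at every step, then $f_k$ could not decay faster than $1/k$.

**Theorem 4.2.** *Suppose that $G$ has closed range and $\gamma_k\ge\theta_k:=\sqrt{\nu\kappa k/2}$ for all large $k$. Then $J$ is finite, and $u_k\to P_\Gamma w_j$ strongly for every sufficiently large $j$.*

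**Proof.** By Lemma 3.3, it suffices to show that $J$ is finite. Let $P$ be the orthogonal projection onto $\ker G$, and let $P^\perp=I-P$. Since the range is closed, $K\ge\mu P^\perp$ for some $\mu>0$. Hence $\|P^\perp u_k\|$, $\|g_k\|$, $\sqrt{f_k}$ and $\sqrt{F_k}$ are comparable up to constant factors. Below, all indices are large, and the constants in $O(\cdot)$ do not depend on them.

*Step 1: $J$ is finite or contains all large integers.* Let $m,l$ be as in Lemma 4.1. By Lemma 3.1(iv), $\|P^\perp u_{m+1}\|$ and $\|P^\perp w_{m+1}\|$ are $O(\|g_m\|)$. Since $F_l\le F_{m+1}$ and $\|d_l\|\le\|g_l\|$, so is $\|P^\perp w_l\|$. The vector $w_{m+1}-w_l$ lies in the range of $K$, so its norm is $O(\|g_m\|)$. By Lemma 2.3,
$$\Phi_{m+1}-\Phi_l\le\langle P^\perp u_{m+1},D(w_{m+1}-w_l)\rangle=O(\|g_m\|^2).$$
For large $m$ this contradicts Lemma 4.1.

We now assume that $J$ contains all large integers and derive a contradiction. Put $b_k=\sqrt{\kappa f_k}$, so that $b_k\ge\|g_k\|>0$.

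*Step 2: the steps are small.* Let $r_k=\theta_k\|d_k\|/b_k$. Lemma 3.1 gives
$$r_k\le\theta_k,\qquad b_{k+1}\le4b_k,\qquad\theta_k\|d_k\|^2\le2b_k\|d_{k+1}\| .$$
Hence $r_k^2\le8r_{k+1}$. If some $r_k\ge16$, then $r_{k+j}\ge16\cdot2^j$ for all $j$, which contradicts $r_{k+j}\le\theta_{k+j}$. So $\{r_k\}$ is bounded, and
$$\|d_k\|+\|d_{k+1}\|=O(b_k/\sqrt k). \tag{4.3}$$
By (3.3) and Lemma 3.1(iii), $|t_k-\nu|\|n_k\|\le\|d_k\|+\|d_{k+1}\|$. Then (3.2) gives $\|u_{k+1}-u_k\|=O(b_k/\sqrt k)$.

For any two indices $k,l$, expanding $f_l$ at $u_k$ and using (3.1) gives
$$f_l\ge f_k+2\langle Dd_k,u_l-u_k\rangle+\mu\|P^\perp(u_l-u_k)\|^2. \tag{4.4}$$
Applying this to $(k,k+1)$ and to $(k+1,k)$, we obtain
$$f_{k+1}=f_k\big(1+O(1/k)\big). \tag{4.5}$$

*Step 3: a quadratic recursion.* Put $a_k=\theta_k\|Pd_k\|/b_k$ and $\sigma_k=\theta_k\|P^\perp d_k\|/b_k$. Both sequences are bounded. By Lemma 3.1(iii) and (3.1),
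$$\theta_k\|d_k\|^2\le b_k\|P^\perp d_{k+1}\|+\|d_k\|\|d_{k+1}\| .$$
Multiplying by $\theta_k/b_k^2$ and using (4.3) and (4.5), we get
$$a_k^2+\sigma_k^2\le\sigma_{k+1}+O(k^{-1/2}).$$
Since $x\le x^2+\frac14$ for every real $x$, it follows that
$$a_k\le\tfrac12+\sigma_{k+1}-\sigma_k+O(k^{-1/2}).$$
With $N_k=\lceil\sqrt k\,\rceil$, summation gives
$$\sum_{j=i}^{l-1}a_j\le\frac{l-i}2+O(1)\qquad(k\le i\le l\le k+2N_k). \tag{4.6}$$

*Step 4: a lower bound for the residual.* Let $k\le l\le k+2N_k$. We have $P(w_{j+1}-w_j)=-t_jPd_j$. For $k\le j\le l$, Lemma 3.1(ii) and (4.5) give
$$t_j\le\nu+O(k^{-1/2}),\qquad\frac{b_j}{\theta_j}=\frac{b_k}{\theta_k}\big(1+O(k^{-1/2})\big).$$
Thus, by (4.3) and (4.6),
$$\|P(u_l-u_k)\|\le\|d_k\|+\|d_l\|+\sum_{j=k}^{l-1}t_j\|Pd_j\|\le\frac{b_k}{\theta_k}\Big(\frac{\nu(l-k)}2+O(1)\Big).$$
Completing the square in the $P^\perp$-component of (4.4) gives
$$f_l\ge f_k-2\|Pd_k\|\|P(u_l-u_k)\|-\|d_k\|^2/\mu .$$
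Since $b_k^2/\theta_k^2=2f_k/(\nu k)$, we arrive at
$$f_l\ge f_k\Big(1-\frac{2a_k(l-k)}k-O(1/k)\Big). \tag{4.7}$$

Start from a large $k_1$. Given $k_i$, let $k_{i+1}$ minimize $a_j$ over $k_i+N_{k_i}\le j<k_i+2N_{k_i}$. By (4.6), $a_{k_i}\le\frac12+O(k_i^{-1/2})$ for $i\ge2$. Put $\Delta_i=(k_{i+1}-k_i)/k_i=O(k_i^{-1/2})$. For $i\ge2$, (4.7) yields
$$\frac{k_{i+1}f_{k_{i+1}}}{k_if_{k_i}}\ge(1+\Delta_i)\big(1-\Delta_i-O(1/k_i)\big)\ge1-O(1/k_i).$$
We have $\sqrt{k_{i+1}}\ge\sqrt{k_i}+\frac13$, so $\sum1/k_i<\infty$. Consequently $\inf_ik_if_{k_i}>0$. By (4.5), $\liminf_kkf_k>0$, which contradicts $\sum f_k<\infty$. □

## 5. An example below the threshold

We show that the constant in Theorem 4.2 cannot be lowered. As in Güler's work on the proximal point method [12], we make a discrete orbit follow Baillon's curve. Two further ingredients let us reach the exact constant: a flattening of Baillon's function, and a region that the iteration cannot leave when the slack is subcritical.

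### 5.1. The problem

Let $\psi,Z,\omega,\zeta$ be as in Lemma 2.5. Define $\chi(0)=0$ and $\chi(r)=e^{-1/r}$ for $0<r\le\frac12$. Continue $\chi$ along its tangent line for $r\ge\frac12$, and put $\chi(\infty)=\infty$. Then $\chi$ is convex and increasing, so $\varphi=\chi\circ\psi$ is convex and lower semicontinuous.

If $0<y=\varphi(x)\le e^{-2}$, then
$$\partial\varphi(x)=\beta(y)\,\partial\psi(x),\qquad\beta(y):=\chi'(\chi^{-1}(y))=y\log^2y. \tag{5.1}$$
The inclusion $\supseteq$ follows from the convexity of $\chi$. Conversely, if $q\in\partial\varphi(x)$ and $\psi(x')<\infty$, then
$$s\langle q,x'-x\rangle\le\chi\big(\psi(x)+s(\psi(x')-\psi(x))\big)-\chi(\psi(x))\qquad(0<s<1).$$
Dividing by $s$ and letting $s\downarrow0$ gives the other inclusion. On $(0,e^{-2}]$ we also have
$$\beta(y)\le1,\qquad\frac{y\beta'(y)}{\beta(y)}=1-\frac2{|\log y|}\in[0,1]. \tag{5.2}$$

Write the points of $X=\ell^2\times\mathbb R$ as $(x,y)$, and consider the SEP with
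$$H_1=H_2=X,\quad H_3=\mathbb R,\quad C=Q=\{(x,y):\varphi(x)\le y\},\quad A(x,y)=y,\quad B=-A. \tag{5.3}$$
Here $\Gamma=(Z\times\{0\})^2$, the operator $G$ has closed range, and $L=2$. Scaling $A$ and $B$ gives any other value of $L$, since only $\kappa=\lambda L$ enters below.

The diagonal of $X\times X$ is invariant under Algorithm 1. On it, both the numerator and the denominator of $t_k$ are twice their values in one factor. It therefore suffices to run the algorithm in $X$, with $S=C$ and $K(x,y)=(0,\kappa y)$.

### 5.2. Failure of strong convergence

Assume that all $\gamma_k$ are finite and $\limsup\gamma_k^2/k<c<\nu\kappa/2$. Choose $a,\eta\in(0,\frac12)$ with
$$(1-\eta)\nu\kappa a^2>c/2. \tag{5.4}$$
In this section we put $\theta_k=(\theta_0^2+ck)^{1/2}$. If $\theta_0$ is large, then $\gamma_k\le\theta_k$ for all $k$.

We say that $(I_k)$ holds if
$$u_k=(x_k,y_k),\quad0<y_k=\varphi(x_k)\le e^{-2/\eta},\quad n_k=m_k(q_k,-1),\quad q_k\in\partial\varphi(x_k),$$
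and, with $\delta_k=(m_k-\kappa y_k)/(1-\kappa)$,
$$\|q_k\|\le\frac a{\theta_k},\qquad|\delta_k|\le\frac{\kappa y_k}{2\theta_k}.$$
In that case $d_k=(m_kq_k,-\delta_k)$ by (3.1). We put
$$\xi_k=q_k/\beta(y_k)\in\partial\psi(x_k),\qquad\rho_k=m_k\beta(y_k).$$
The $\ell^2$-component $h_k$ of $w_k$ then satisfies
$$h_k=x_k+\rho_k\xi_k,\qquad h_{k+1}=h_k-t_k\rho_k\xi_k. \tag{5.5}$$

**Lemma 5.1.** *If $\theta_0$ is large enough, then for every $k$, condition $(I_k)$ implies $\nu/2\le t_k<1$, condition $(I_{k+1})$, and $\|\xi_{k+1}\|\le\|\xi_k\|$.*

**Proof.** Write $\theta=\theta_k$. The constants in $O(\cdot)$ depend only on $\nu$ and $\kappa$.

*Step 1: the form of the next iterate.* By $(I_k)$, we have $m_k=\kappa y_k(1+O(1/\theta))$, $\|n_k\|\ge m_k$ and
$$\|d_k\|^2\le\Big(\frac{\kappa y_k}\theta\Big)^2\Big(a^2+\frac14+O(1/\theta)\Big). \tag{5.6}$$
Since $\gamma_k\le\theta$, (3.3) gives $t_k=\nu+O(1/\theta)$. By (3.2) and Lemma 2.1, the vectors $w_{k+1}-w_k$, $u_{k+1}-u_k$ and $n_{k+1}-n_k$ have norm $O(y_k/\theta)$.

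Write $u_{k+1}=(x_{k+1},y_{k+1})$, and let $-m_{k+1}$ be the last coordinate of $n_{k+1}$. Then
$$y_{k+1}=y_k(1+O(1/\theta))\in(0,e^{-2}],\qquad m_{k+1}=m_k(1+O(1/\theta))>0 .$$
Thus $n_{k+1}$ is a nonhorizontal normal to the epigraph $C$ at $u_{k+1}$. It follows that $y_{k+1}=\varphi(x_{k+1})$ and $n_{k+1}=m_{k+1}(q_{k+1},-1)$ with $q_{k+1}\in\partial\varphi(x_{k+1})$. Define $\xi_{k+1},\rho_{k+1},\delta_{k+1}$ as above. By (5.2), $\rho_{k+1}=\rho_k(1+O(1/\theta))$.

*Step 2: monotonicity.* Let $\alpha=(1-t_k)\rho_k/\rho_{k+1}$. Then $\alpha=1-\nu+O(1/\theta)\in(0,1)$, and (5.5) gives
$$x_k-x_{k+1}=\rho_{k+1}(\xi_{k+1}-\alpha\xi_k).$$
The monotonicity of $\partial\psi$ yields $\langle\xi_{k+1}-\alpha\xi_k,\xi_{k+1}-\xi_k\rangle\le0$. By the Cauchy–Schwarz inequality,
$$(\|\xi_{k+1}\|-\alpha\|\xi_k\|)(\|\xi_{k+1}\|-\|\xi_k\|)\le0,$$
so $\alpha\|\xi_k\|\le\|\xi_{k+1}\|\le\|\xi_k\|$. The subgradient inequality at $x_{k+1}$ now gives
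$$y_k-y_{k+1}\ge\|q_{k+1}\|\big(m_{k+1}\|q_{k+1}\|-(1-t_k)m_k\|q_k\|\big)\ge0. \tag{5.7}$$
In particular $y_{k+1}\le e^{-2/\eta}$. The subgradient inequality at $x_k$ gives
$$y_k-y_{k+1}\le\|q_k\|\|x_k-x_{k+1}\|=O(y_k/\theta^2). \tag{5.8}$$

*Step 3: the bound on $q_{k+1}$.* Suppose that $\|q_{k+1}\|>a/\theta_{k+1}$. Then (5.7) and $\|q_k\|\le a/\theta$ imply
$$1-\frac{y_{k+1}}{y_k}\ge\frac{\nu\kappa a^2-O(1/\theta)}{\theta^2}.$$
By (5.2), Bernoulli's inequality and (5.4),
$$\frac{\beta(y_{k+1})}{\beta(y_k)}\le\Big(\frac{y_{k+1}}{y_k}\Big)^{1-\eta}\le1-\frac c{2\theta^2}\le\frac\theta{\theta_{k+1}}.$$
Since $\|\xi_{k+1}\|\le\|\xi_k\|$, we obtain $\|q_{k+1}\|\le\|q_k\|\theta/\theta_{k+1}\le a/\theta_{k+1}$, a contradiction.

*Step 4: the bound on $\delta_{k+1}$.* As $t_k>0$, we have $\langle n_k,w_{k+1}-u_k\rangle=\gamma_k\|d_k\|^2$. In coordinates this reads
$$\delta_{k+1}=\frac{\gamma_k\|d_k\|^2}{m_k}-(y_k-y_{k+1})-(1-t_k)m_k\|q_k\|^2 .$$
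By (5.6) and (5.8),
$$|\delta_{k+1}|\le\frac{\kappa y_k}\theta\Big(a^2+\frac14+O(1/\theta)\Big)\le\frac{\kappa y_{k+1}}{2\theta_{k+1}},$$
because $a^2+\frac14<\frac12$. □

**Theorem 5.1.** *Consider problem (5.3) with any $\nu\in(0,1)$ and $\lambda\in(0,1/L)$. Let $\gamma_k\in[0,\infty)$ satisfy $\limsup\gamma_k^2/k<\nu\lambda L/2$. Then there is a starting point for which $\{u_k\}$ and $\{w_k\}$ converge weakly to the same solution, and neither converges strongly.*

**Proof.** Fix $\theta_0$ as in Lemma 5.1. For $s_0>0$ put
$$x_0=\omega(s_0),\quad y_0=\varphi(x_0),\quad q_0=\beta(y_0)\zeta(s_0),\quad w_0=(x_0+\kappa y_0q_0,\ y_0).$$
By (2.2), $y_0>0$. For large $s_0$, Lemma 2.5 gives $y_0\le e^{-2/\eta}$ and $\|q_0\|\le a/\theta_0$, and (5.1) gives $q_0\in\partial\varphi(x_0)$. Since
$$Dw_0=(x_0,y_0)+\kappa y_0(q_0,-1),$$
we have $u_0=(x_0,y_0)$, and $(I_0)$ holds with $\delta_0=0$. Hence $(I_k)$ holds for all $k$. In particular,
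$$\kappa y_k/2\le m_k\le2y_k\le1,\qquad\rho_k\le m_k,\qquad\|\xi_k\|\le\|\zeta(s_0)\| .$$

Let $o\in Z$. Then $\langle q_k,x_k-o\rangle\ge y_k$, and (5.5) gives
$$\begin{aligned}\|h_{k+1}-o\|^2&=\|h_k-o\|^2-2t_km_k\langle q_k,x_k-o\rangle-t_k(2-t_k)m_k^2\|q_k\|^2\\&\le\|h_k-o\|^2-2t_km_ky_k .\end{aligned}$$
Therefore
$$\sum_kt_k\rho_k^2\le2\sum_kt_km_ky_k\le\|h_0-o\|^2. \tag{5.9}$$
It follows that $y_k\to0$ and $d_k\to0$. By the weak lower semicontinuity of $\varphi$, all weak cluster points of $\{h_k\}$ lie in $Z$. Lemma 2.2 shows that $\{w_k\}$ and $\{u_k\}$ converge weakly to the same solution.

It remains to compare the orbit with $\omega$. Put $s_{k+1}=s_k+t_k\rho_k$, and define $h(s)=h_k-(s-s_k)\xi_k$ on $[s_k,s_{k+1}]$. On this interval $h(s)=x_k+r\xi_k$ with $r=r(s)\in[0,\rho_k]$. By the monotonicity of $\partial\psi$, for almost every such $s$,
$$\frac d{ds}\|h-\omega\|^2=-2\langle\xi_k-\zeta,h-\omega\rangle\le-2r\langle\xi_k-\zeta,\xi_k\rangle\le\frac{\rho_k}2\|\zeta(s_0)\|^2 .$$
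Also $\|h_k-x_k\|\le\|\zeta(s_0)\|$ for all $k$. Integrating and using (5.9), we obtain
$$\sup_k\|x_k-\omega(s_k)\|\le\|\zeta(s_0)\|\Big(1+\sqrt{1+\tfrac12\|h_0-o\|^2}\Big).$$
By Lemma 2.5(ii), the right side tends to $0$ as $s_0\to\infty$. Choose $s_0$ so that it is at most $\varrho/2$. Then (2.2) gives $\operatorname{dist}(x_k,Z)\ge\varrho/2$ for every $k$, which excludes strong convergence. □

Theorems 3.1, 4.1, 4.2 and 5.1 together prove Theorem 1.1.

## 6. Conclusion

With constant parameters and an exact first projection, a growing slack can replace the Halpern anchor in the relaxed projection method as a means of obtaining strong convergence. The critical growth is of order $\sqrt k$. For operators with closed range, the choice $\gamma_k=c\sqrt k$ guarantees strong convergence of the feasible iterates exactly when $c\ge\sqrt{\nu\lambda L/2}$. Every bounded slack lies below this threshold.

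For operators whose range is not closed, we have determined the critical exponent but not the behaviour at that exponent. Theorem 4.1 covers, for example, $\gamma_k=\sqrt k\log(k+1)$. Whether some constant multiple of $\sqrt k$ suffices for all such operators remains open.

## References

[1] P. N. Anh, *Relaxed projection methods for solving variational inequality problems*, J. Global Optim., 2024, 90, 909–930.

[2] J.-B. Baillon, *Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$*, J. Funct. Anal., 1978, 28(3), 369–376.

[3] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, 2011.

[4] H. H. Bauschke and T. T. Tung, *A family of alternating projection examples whose Cesàro means fail to converge strongly*, 2026, arXiv:2611.14829.

[5] R. I. Boţ and T. Hein, *Iterative regularization with a general penalty term—theory and application to $L^1$ and TV regularization*, Inverse Problems, 2012, 28(10), 104010.

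[6] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

[7] A. Cegielski, S. Reich and R. Zalas, *Weak, strong and linear convergence of the CQ-method via the regularity of Landweber operators*, Optimization, 2020, 69(3), 605–636.

[8] Y. Censor and T. Elfving, *A multiprojection algorithm using Bregman projections in a product space*, Numer. Algorithms, 1994, 8, 221–239.

[9] Y. Censor, A. Gibali and S. Reich, *The subgradient extragradient method for solving variational inequalities in Hilbert space*, J. Optim. Theory Appl., 2011, 148(2), 318–335.

[10] P. L. Combettes, D. Dũng and B. C. Vũ, *Dualization of signal recovery problems*, Set-Valued Var. Anal., 2010, 18, 373–404.

[11] R. Díaz Millán, O. P. Ferreira and J. Ugon, *Extragradient method with feasible inexact projection to variational inequality problem*, 2023, arXiv:2309.00648.

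[12] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim., 1991, 29(2), 403–419.

[13] M. Hanke, A. Neubauer and O. Scherzer, *A convergence analysis of the Landweber iteration for nonlinear ill-posed problems*, Numer. Math., 1995, 72, 21–37.

[14] H. S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal., 2004, 57(1), 35–61.

[15] Q. Jin, *Convergence rates of a dual gradient method for constrained linear ill-posed problems*, Numer. Math., 2022, 151, 841–871.

[16] A. Juditsky, J. Kwon and É. Moulines, *Unifying mirror descent and dual averaging*, Math. Program., 2023, 199, 793–830.

[17] A. Moudafi, *A relaxed alternating CQ-algorithm for convex feasibility problems*, Nonlinear Anal., 2013, 79, 117–121.

[18] H. Wang, H. Ma, L. Shi and Y. Chen, *A novel relaxation projection method for solving split equality problems and its application in signal processing*, J. Appl. Anal. Comput., 2026, 16(5), 2751–2770.
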